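# Buying Down Regret: Budget–Regret Trade-offs for Multitasking Bandits and Online Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly takes $B$ out of $K$ actions and is paid by an adversarially chosen monotone submodular function, such as the largest reward among the actions taken. It receives only partial feedback and competes with the best fixed set of $N$ actions. How large must $B$ be for the regret to fall to a given level? When the agent sees only which action completed its task, we determine this budget at every horizon, including its leading constant. In particular, about $\frac12N^2\ln K$ actions are necessary and sufficient for regret that is nearly linear in $K$ and independent of the horizon, and the algorithm is efficient. Seeing exact function values saves at most a factor of about two. Next, we show that maximum-of-rewards payoffs are strictly easier, needing only $O(N^{3/2}\ln K)$ actions. Finally, for these payoffs and a fixed budget $B=N+m$ with $N$ large, we show that the minimax regret over $T$ rounds is $\widetilde\Theta\big(\min\{T,\,K^N+\sqrt{TK^{N-\Theta(m^2/\ln m)}}\}\big)$.

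# Chapter 1: Introduction

A system facing a stream of tasks can often do better by trying more methods on each one: more solvers in a portfolio, more optimizers, more routes for a packet. Each extra attempt costs time or hardware, so one would like to know how much regret it removes.

Falck [Fal22] and Falck and Orton [FO22] study this question for *multitasking bandits*, where the agent keeps the best of $B$ rewards, and for the more general problem of online submodular function maximization. They fix a benchmark, the best set of $N$ actions, and let the budget $B$ grow. For $N>1$ their partial feedback guarantee needs $B=\Omega(N\log T)$ and gives regret of order $\sqrt{BTK\log K}$. Both quantities grow with the horizon, and Falck lists tighter lower bounds as an open direction.

The answer follows a simple rule. Regret that starts above $K^N$ can be brought down to about $K^N$ with $3N$ actions. After that, **while the regret lies between $K^d$ and $K^{d+1}$, each further action multiplies it by $1-\frac1{N-d+1}$**. Up to lower-order terms in the budget, our algorithm achieves this, and under completion feedback no algorithm does better.

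## 1.1 Contributions and structure

- We give an efficient algorithm that follows this rule (Chapter 3) and a matching lower bound (Chapter 4). Together they form our main result, Theorem 4.3. Informally, the best regret that can be guaranteed for all horizons is about $K^{N-\sqrt{2B/\ln K}}$, until it reaches $K$.
- We show that near-linear, horizon-free regret needs a budget of $\Theta(N^2\ln K)$ for $N\le K^{o(1)}$, even if the agent sees the value of every subset of its actions (Corollary 4.4).
- We show that $O(N^{3/2}\ln K)$ actions suffice for multitasking bandits, which separates them from general submodular jobs (Theorem 5.3).
- For multitasking bandits with a fixed budget $N+m$, we show that the $m$ extra actions lower the power of $K$ under the square root by $\Theta(m^2/\ln m)$ (Theorem 5.4).

Chapter 2 gives definitions and Chapter 6 describes the remaining gaps.

## 1.2 Related work

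The closest work is the online greedy algorithm of Streeter and Golovin [SG08] and its analysis for $B>N$ in [Fal22, FO22]. With full feedback, the hybrid algorithm of the latter has regret $O(N\log T\log K)$ at budget $\Theta(N\log^2T)$. Falck notes that it does not readily extend to Streeter and Golovin's partially transparent feedback. Our algorithm needs only a weaker signal.

The case $N=1$ of the multitasking problem is understood. Bhaskara et al. [Bha+23] obtain horizon-free regret from two actions under full feedback. Guan [Gua26] shows that the partial feedback minimax regret is $\Theta(\frac{K-B}{K}\min\{T,K/B\})$ for $2\le B<K$.

For $B=N$, Simchowitz, Jamieson and Recht [SJR16] prove a lower bound of $2^{-O(N)}\sqrt{\binom KNT}$. Tajdini, Jain and Jamieson [TJJ24] interpolate between greedy and exhaustive search in stochastic submodular bandits, again without extra actions.

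## 1.3 Attribution

Several ingredients are borrowed. Paying for an estimator's variance with the surplus from extra actions comes from [Bha+23, Gua26]. Greedy selection after partial enumeration is due to Nemhauser and Wolsey [NW78], as is, essentially, the constant-rate case of our hard job. The parity instance is from [SJR16]. Estimating a union from small intersections is the approximate inclusion–exclusion of [LN90, KLS96]. Appendix A.1 uses the standard log-barrier and Tsallis regularizers [WL18, AB09].

## 1.4 Notation

The action set is $\mathscr A$, with $K=|\mathscr A|\ge3$ and $2\le N\le K$. We write $M=\binom KN$ and $f(S\mid G)=f(G\cup S)-f(G)$. Constants are absolute unless stated otherwise.

# Chapter 2: Background

## 2.1 The problem

**Definition 2.1.** A *job* is a monotone submodular function $f:2^{\mathscr A}\to[0,1]$. An adversary fixes jobs $f_1,\dots,f_T$ in advance. At round $t$ the algorithm picks a *schedule* $S_t$, an ordered list of at most $B$ actions. Its *regret* is
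$$\max_{|S|=N}\sum_tf_t(S)-\mathbb E\sum_tf_t(S_t),$$
and $S^\star$ denotes a maximizing set. The *multitasking bandit problem* is the case $f_t(S)=r_t(S):=\max_{a\in S}r_t(a)$, with rewards $r_t(a)\in[0,1]$.

**Definition 2.2 (Feedback).** Under *subset feedback* the algorithm sees $f_t$ on all subsets of $S_t$. Under *prefix feedback* it sees $f_t$ on all prefixes. Under *completion feedback* a hidden threshold $\theta_t$ is drawn uniformly from $[0,1]$, and the algorithm learns only the shortest prefix whose value exceeds $\theta_t$, if there is one.

Each model can simulate the next. Subset feedback is the usual partial feedback for multitasking bandits, and prefix feedback is the partially transparent model of [SG08]. Completion feedback is what one observes if $f_t(S)$ is the probability that $S$ solves task $t$.

We say that a segment of the schedule *completes the job* if the value crosses $\theta_t$ within it. For a segment $S$ placed after $G$, this has probability $f_t(S\mid G)$.

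**Definition 2.3 (Price of regret).** For $1\le d<N$ let $\ell_d=1/\ln(1+\frac1{N-d})$. Put $\ell_d=0$ for $d\ge N$ and $\ell_d=\ell_1$ for $d\le0$. Define
$$\Phi_K(g)=\int_0^{\ln g}\ell_{\lfloor u/\ln K\rfloor}\,du,\qquad D(g)=\min\{N,\lceil\log_Kg\rceil\},\qquad W=10^5N^2\ln^2K.$$
Let $B^\star(T,R)$ be the least budget that guarantees regret at most $R$ over $T$ rounds. Here $T=\infty$ means that one algorithm must do so at every horizon. Let $B_{\rm lin}=B^\star(\infty,WK)$.

The sequence $\ell_d$ is non-increasing, and $N-d<\ell_d<N-d+\frac12$ for $1\le d<N$. So $\Phi_K$ is $N$-Lipschitz in $\ln g$ and constant beyond $K^N$, and $\Phi_K(g)\le ND(g)\ln K$ for $g\ge1$.

## 2.2 Hedge

Hedge with rate $\eta$ over $k$ options samples from $\pi_t(i)\propto\exp(\eta\sum_{s<t}\hat r_s(i))$. We use its standard guarantee [Aue+02]: if $\eta\hat r_t(i)\le1$ always, then for every option $i$,
$$\sum_t\hat r_t(i)\le\sum_t\langle\pi_t,\hat r_t\rangle+\eta\sum_t\langle\pi_t,\hat r_t^{\,2}\rangle+\frac{\ln k}\eta.\tag{2.1}$$

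# Chapter 3: Large Budgets: Generalizing the Online Greedy Algorithm

## 3.1 A new algorithm

The schedule is built by a fixed sequence of *stages*. Each appends a segment at every round, using fresh randomness. If the stages so far produce sets $G_t$, their *gap* is
$$\Gamma=\mathbb E\sum_t\big(f_t(S^\star)-f_t(G_t)\big).$$
The final gap is the regret. An optional first stage removes the dependence on $T$.

**Algorithm 1: Start.** Run Hedge over all $N$-sets with $\eta=1/(4M)$. At each round:

1. Independently draw $V,V'\sim\pi_t$ and a uniform $N$-set $U$.
2. With equal probability, play the three sets in the order $V,U,V'$ or $U,V,V'$.
3. If the second set completes the job, put $\hat r_t(U)=2M$ in the first order and $\hat r_t(U)=-2M$ in the second. All other estimates are zero.

**Lemma 3.1.** *Start uses $3N$ actions and has gap at most $4M\ln M$.*

*Proof.* Condition on the past and let $\sigma_t=\mathbb Ef_t(V'\mid V)$. For every $S$,
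$$\mathbb E\hat r_t(S)=\mathbb E[f_t(S\mid V)-f_t(V\mid S)]=f_t(S)-\mathbb Ef_t(V).$$
Hence $\mathbb E\langle\pi_t,\hat r_t\rangle=0$, and similarly $\mathbb E\langle\pi_t,\hat r_t^{\,2}\rangle=4M\sigma_t$. By (2.1),
$$\mathbb E\sum_t\big(f_t(S^\star)-f_t(V)-\sigma_t\big)\le4M\ln M.$$
The stage earns at least $\mathbb Ef_t(V\cup V')=\mathbb Ef_t(V)+\sigma_t$ at round $t$. □

When the gap exceeds $K^d$ we can afford to learn $K^d$ quantities. The next stage uses this allowance to search for $d-1$ actions of $S^\star$, so that greedy selection competes with only $N-d+1$ others.

**Algorithm 2: Block$(d,L)$.** Let $1\le d<N$, $n=N-d+1$ and $\varepsilon=(1-1/n)^L$. Let $\mathscr J$ be the family of $(d-1)$-sets. Keep a *master* Hedge instance over $\mathscr J$, and an instance over $\mathscr A$ for each $(J,i)\in\mathscr J\times[L]$, all with rate $\varepsilon$. At each round instance $(J,i)$ draws an action $a^{J,i}$, and then:

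1. With probability $1-\varepsilon$, draw $J$ from the master and append $J,a^{J,1},\dots,a^{J,L}$.
2. Otherwise draw $J\in\mathscr J$, $i\in[L+1]$ and $a\in\mathscr A$ uniformly.
   - If $i\le L$, append $J,a^{J,1},\dots,a^{J,i-1},a$. If $a$ completes the job, give it reward 1 in instance $(J,i)$.
   - If $i=L+1$, append $J,a^{J,1},\dots,a^{J,L}$. If this segment completes the job, give $J$ reward 1 in the master.

All other rewards are zero.

**Lemma 3.2.** *Let $1/K\le\varepsilon\le1/2$, and suppose the gap is at most $g\ge0$. Block$(d,L)$ uses at most $d-1+L$ actions and leaves a gap of at most*
$$5\varepsilon g+6N^2K^d\varepsilon^{-2}\ln^2K.$$

*Proof.* For rewards in $\{0,1\}$, (2.1) gives
$$\sum_t\langle\pi_t,\hat r_t\rangle\ge(1-\varepsilon)\sum_t\hat r_t(i)-\varepsilon^{-1}\ln k.\tag{3.1}$$
Fix $J\in\mathscr J$ contained in $S^\star$. Let $P_t^i=G_t\cup J\cup\{a^{J,1},\dots,a^{J,i}\}$, and let $\Gamma_i$ be the gap of the sets $P^i_t$. Then $\Gamma_L\le\Gamma_0\le\Gamma\le g$. Put $E=(L+1)K^d\varepsilon^{-2}\ln K$.

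In instance $(J,i)$, the reward of $a$ has conditional mean $\frac{\varepsilon}{(L+1)|\mathscr J|K}f_t(a\mid P_t^{i-1})$. Taking expectations in (3.1),
$$\Gamma_{i-1}-\Gamma_i\ge(1-\varepsilon)\,\mathbb E\sum_tf_t(a\mid P_t^{i-1})-E\qquad\text{for every }a.$$
Average over the $n$ actions of $S^\star\setminus J$. By submodularity and monotonicity, the averaged right side is at least $(1-\varepsilon)\Gamma_{i-1}/n-E$. Since $L\le n\ln(1/\varepsilon)$,
$$\Gamma_L\le\varepsilon\Big(1+\frac\varepsilon{n-1}\Big)^Lg+2nE\le\varepsilon e^{2\varepsilon\ln(1/\varepsilon)}g+2nE\le3\varepsilon g+2nE.$$

Now apply (3.1) to the master, noting that $|\mathscr J|\ln|\mathscr J|\le K^d\ln K$. Step 1 gains at least $(1-\varepsilon)[(1-\varepsilon)(\Gamma-\Gamma_L)-E]$ in total, and step 2 gains at least zero. So the new gap is at most
$$2\varepsilon\Gamma+(1-2\varepsilon)\Gamma_L+E\le5\varepsilon g+3nE.$$
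Finally, $L+1\le2N\ln K$. □

## 3.2 Choosing the block lengths

**Proposition 3.3.** *Suppose the gap is at most $g_0$, and $WK\le R\le g_0\le WK^N$. Then it can be reduced to at most $R$ by stages of total length*
$$\Phi_K(g_0)-\Phi_K(R)+O\big(ND(g_0)\ln(N\ln K)\big).$$

*Proof.* If $K<118$, play every action. Otherwise maintain a bound $g$ on the gap, starting from $g_0$. While $g>R$, let $d\in[N-1]$ satisfy $WK^d<g\le WK^{d+1}$, and put
$$z=g/\max\{R,WK^d\}\in(1,K].$$
Append Block$(d,L)$, with $L$ as large as possible subject to $\varepsilon\ge z^{-1/3}/24$. Then $1/K\le\varepsilon<z^{-1/3}/12$ and
$$\varepsilon^3g\ge WK^d/24^3\ge6N^2K^d\ln^2K.$$
By Lemma 3.2 the new gap is at most $6\varepsilon g$, so we may replace $g$ by $gz^{-1/3}/2$.

The block has length at most
$$N+\ell_d\ln(24z^{1/3})\le5N+\Phi_K(g/W)-\Phi_K(gz^{-1/3}/W).$$
The intervals $[gz^{-1/3},g]$ are disjoint and lie in $[R,g_0]$. So the differences of $\Phi_K$ sum to at most $\Phi_K(g_0)-\Phi_K(R)+N\ln W$.

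While $d$ is unchanged, each block replaces $z$ by $z^{2/3}/2$. There are therefore $O(\ln\ln K)$ blocks for each of at most $D(g_0)$ values of $d$. □

**Theorem 3.4.** *Under completion feedback, for $WK\le R\le T\le\infty$ with $R$ finite,*
$$B^\star(T,R)\le\Phi_K(T)-\Phi_K(R)+O\big(ND(T)\ln(N\ln K)\big).$$

*Proof.* If $T\le WK^N$, apply Proposition 3.3 to the empty schedule with $g_0=T$. Otherwise run Start, whose gap is at most $WK^N$. If $R$ is smaller than this, apply the proposition with $g_0=WK^N$. In the second case the algorithm does not depend on $T$. □

*Remark.* Only the draws actually played need to be made, and each stage changes at most one weight per round. With weights stored in lazily built binary trees, a round takes $\mathrm{poly}(N,\log K)$ arithmetic operations.

# Chapter 4: Lower Regret Bounds

## 4.1 A hard job

We hide a perfect set in a job that otherwise depends only on the number of actions taken. Early positions in a schedule are reached often, so the set must be well hidden there, which forces the failure probability to fall quickly. Late positions are reached rarely, so the set can be less well hidden and the failure probability can fall more slowly.

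Let $n_0\le n_1\le\cdots$ be integers in $[2,N]$ with $n_{k+2}\le n_k+1$. Put
$$\gamma_k=\prod_{i<k}\Big(1-\frac1{n_i}\Big),\qquad d_k=N-n_k+2.$$
For an $N$-set $S$, and a set $A$ with $x=|A\cap S|$ and $y=|A\setminus S|$, define
$$f_S(A)=1-\gamma(x,y),\qquad\gamma(x,y)=\gamma_y\prod_{i=0}^{x-1}\Big(1-\frac1{\min\{n_{y+i},\,N-i\}}\Big).$$

**Lemma 4.1.** *The function $f_S$ is a job and $f_S(S)=1$. If $|A|=k+1$ and $|A\cap S|<d_k$, then $f_S(A)=1-\gamma_{k+1}$.*

*Proof.* The factor with $i=N-1$ vanishes, so $f_S(S)=1$. If $x<d_k$, then $n_{y+i}\le n_k\le N-i$ for all $i<x$, which gives the last claim.

It remains to show that the decrements of $\gamma$ in $x$ and in $y$ are nonnegative, and non-increasing in both variables. Fix $y$ and write $\mu_x=\min\{n_{y+x},N-x\}$. The decrement in $x$ is $\gamma(x,y)/\mu_x$. This is non-increasing in $x$ because $\mu_{x+1}\ge\mu_x-1$.

Let $h\ge0$ be least with $n_{y+h}+h\ge N$, and let $y'\in\{y,y+1,y+2\}$. For $i<h$ we have $n_{y'+i}\le n_{y+i}+1\le N-i$. For $i\ge h$ we have $n_{y'+i}\ge N-i$. So on these three rows,
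$$\gamma(x,y')=\begin{cases}\gamma_{x+y'}&x\le h,\\ \gamma_{h+y'}\,\dfrac{N-x}{N-h}&x\ge h.\end{cases}$$
The sequence $\gamma_k$ is decreasing and convex, since $\gamma_k-\gamma_{k+1}=\gamma_k/n_k$. Hence the decrement in $y$ is nonnegative, and both decrements are non-increasing in $y$. The remaining cross condition is equivalent to the one just checked. □

## 4.2 Lower-bounding the budget

**Proposition 4.2.** *Let $\tilde K=K/(BN)\ge4$ and let $\tau\le T$ be an integer. Every algorithm has worst-case regret at least $\tau\gamma_B/2$ in each of the following cases:*

1. *completion feedback, if $\tau\sum_{k<B}\gamma_k\tilde K^{-d_k}\le1/4$;*
2. *subset feedback, if $d_k=d$ for all $k$ and $\tau\tilde K^{-d}\le1/4$.*

*Proof.* We may assume that no schedule repeats an action. Choose $S$ uniformly, present $f_S$ for $\tau$ rounds, and present the zero job afterwards. Couple this run with a reference run on the job $A\mapsto1-\gamma_{|A|}$, using the same thresholds and internal randomness. The reference run is independent of $S$, and any fixed $A$ with $|A|\le B$ satisfies $\mathbb P(|A\cap S|\ge d)\le\tilde K^{-d}$.

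In case 1, consider the first round at which the observations differ. By Lemma 4.1, for some $k<B$ the first $k$ actions of the reference schedule fail to complete the job, and its first $k+1$ actions include at least $d_k$ elements of $S$. For a given round and a given $k$, this has probability at most $\gamma_k\tilde K^{-d_k}$. In case 2, a difference requires a reference schedule with at least $d$ elements of $S$.

So in both cases the runs agree for all $\tau$ rounds with probability at least $3/4$. Each reference schedule misses $S$ with probability at least $3/4$. When both events occur, the round costs at least $\gamma_B$. No round has negative cost, because $f_S(S)=1$. □

**Theorem 4.3 (Main theorem).** *Under completion feedback, for $WK\le R\le T\le\infty$ with $R$ finite,*
$$B^\star(T,R)=\Phi_K(T)-\Phi_K(R)\pm O\big(ND(T)\ln(N\ln K)\big).$$

*Proof.* The upper bound is Theorem 3.4. For the lower bound we may take $R<T$. Suppose budget $B\ge1$ guarantees regret $R$.

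Since $\Phi_K(T)\le ND(T)\ln K$, we may assume $B\le N^2\ln K$. We may also assume $\tilde K\ge4B$. Otherwise $\ln K=O(\ln(N\ln K))$, and the error term exceeds $\Phi_K(T)$.

Let $\tau=\min\{T,\lfloor\tilde K^N/(4B)\rfloor\}$ and $g_0=4B\tau$. Define recursively
$$d_k=\max\{2,\lceil\log_{\tilde K}g_k\rceil\},\qquad n_k=N-d_k+2,\qquad g_{k+1}=g_k(1-1/n_k).$$
Two steps shrink $g_k$ by a factor of at most $4\le\tilde K$, so the sequence $n_k$ is admissible. Also $4B\tau\gamma_k=g_k\le\tilde K^{d_k}$. Proposition 4.2 therefore gives $g_B\le8BR$.

Step $k$ lowers $\ln g_k$ by $1/\ell_{d_k-1}$, so it lowers $\Phi_{\tilde K}(g_k)$ by exactly 1 unless $d_{k+1}<d_k$. There are at most $N$ such exceptional steps. Each lowers it by at most 2, since consecutive nonzero values of $\ell_d$ have ratio at most 2. Thus
$$B+N\ge\Phi_{\tilde K}(g_0)-\Phi_{\tilde K}(8BR).$$
Since $\ell_d$ is non-increasing, $\Phi_{\tilde K}(8BR)\le\Phi_K(R)+N\ln(8B)$. Since $g_0\ge\min\{T,\tilde K^N/2\}$, we have $\Phi_{\tilde K}(g_0)\ge\Phi_{\tilde K}(T)-N$. Finally, rescaling the integral gives
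$$\Phi_{\tilde K}(T)\ge\frac{\ln\tilde K}{\ln K}\Phi_K(T)\ge\Phi_K(T)-ND(T)\ln(BN).$$
Combining these inequalities proves the theorem. □

**Corollary 4.4.** *Let $K\to\infty$ with $2\le N\le K^{o(1)}$, and put $\beta_N=\sum_{i=1}^{N-1}1/\ln(1+1/i)$, so that $N(N-1)/2<\beta_N<N^2/2$. Under completion feedback,*
$$B_{\rm lin}=(1+o(1))\,\beta_N\ln K.$$
*Under prefix or subset feedback,*
$$(1-o(1))\lfloor N^2/4\rfloor\ln K\le B_{\rm lin}\le(1+o(1))\,\beta_N\ln K.$$

*Proof.* We have $\Phi_K(\infty)-\Phi_K(WK)=\beta_N\ln K-O(N\ln W)$. This gives the first claim and the upper bound in the second.

For the remaining bound, assume $B\le N^2\ln K$. Apply case 2 of Proposition 4.2 with $d=\lfloor N/2\rfloor+1$ and $\tau=\lfloor\tilde K^d/4\rfloor$. It gives
$$B\ge\ell_{d-1}\big(d\ln\tilde K-\ln(16WK)\big),$$
and $\ell_{d-1}>\lceil N/2\rceil$. □

# Chapter 5: Multitasking Bandits

We now specialize to maximum-of-rewards jobs, where the algorithm sees the reward of each action it takes. We may assume that rewards are binary: comparing all of a round's rewards with one uniform threshold preserves the expected payoff of every set. Call an action with reward 1 a *success*, and let $X(J)$ count the successes in $J$.

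The new tool is that small subsets reveal, approximately, whether a set contains a success.

**Lemma 5.1.** *There is a constant $c_0\ge1$ with the following property. Let $0<\varepsilon\le1/3$ and $\min\{n,c_0\sqrt{n\ln(1/\varepsilon)}\}\le d\le n$. Then some $\varphi:\{0,\dots,d\}\to\mathbb R$ with $\varphi(0)=0$ and $|\varphi|\le2(2n+1)^d$ satisfies*
$$|\mathbb E\varphi(X(J))-1|\le\varepsilon$$
*whenever $J$ is a uniform $d$-subset of an $n$-set containing a success.*

*Proof.* The OR of $n$ bits can be approximated pointwise within $\varepsilon/2$ by a real polynomial of degree $O(\sqrt{n\ln(1/\varepsilon)})$ [Buh+99], and exactly in degree $n$. Symmetrize and subtract the value at zero. This gives
$$P(x)=\sum_{i=1}^dc_i\binom xi\qquad\text{with }|P(x)-1|\le\varepsilon\text{ on }[n].$$
The $c_i$ are finite differences of $P$ at zero, so $|c_i|\le2^{i+1}$. If the $n$-set has $x$ successes, then $\mathbb E\binom{X(J)}i=\binom xi\binom di/\binom ni$. Take $\varphi(h)=\sum_ic_i\binom hi\binom ni/\binom di$. □

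## 5.1 Logarithmic budgets

**Proposition 5.2.** *Every multitasking bandit algorithm has worst-case regret at least $2^{-B-1}\tau$, where $\tau=\min\{T,\lfloor(K/B)^N/2\rfloor\}$.*

*Proof.* Choose an $N$-set $S$ uniformly. At each round draw fair bits as rewards, conditioned on $X(S)$ being odd. Then $S$ always succeeds, while any schedule not containing $S$ sees fair bits and fails with probability at least $2^{-B}$.

A run on fair bits covers $S$ within $\tau$ rounds with probability at most $\tau(B/K)^N\le1/2$. Until that happens, it has the same law as the true run. □

**Theorem 5.3.** *For multitasking bandits, $B_{\rm lin}=O(N^{3/2}\ln K)$. If $K\to\infty$ with $N\le K^{o(1)}$, then also $B_{\rm lin}\ge(1-o(1))(N-1)\log_2K$.*

*Proof.* The lower bound follows from Proposition 5.2.

For the upper bound we define another stage. Let $d_0=\lceil2c_0\sqrt N\rceil$, let $d_0\le d\le N$, and put $\varepsilon=e^{-d^2/(c_0^2N)}$, so that $K^{-d}\le\varepsilon\le1/16$. Take $\varphi$ from Lemma 5.1 with $n=N$, and put $\Lambda=4(2N+1)^{2d}K^d$.

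The stage runs Hedge over $N$-sets with $\eta=\varepsilon/\Lambda$. It appends $V\sim\pi_t$ and a uniform $d$-subset $J$ of $\mathscr A$, and uses
$$\hat r_t(S)=\frac{\binom Kd}{\binom Nd}\,\mathbb 1\{J\subseteq S\}\,(1-r_t(G_t))\,\varphi(X(J)).$$
Given the past and $G_t$, this has mean in $(1\pm\varepsilon)\,r_t(S\mid G_t)$ and second moment at most $\Lambda\,r_t(S\mid G_t)$. By (2.1),
$$(1-\varepsilon)\,\mathbb E\sum_tr_t(S^\star\mid G_t)\le(1+2\varepsilon)\,\mathbb E\sum_tr_t(V\mid G_t)+K^{10d},$$
where we used $\Lambda\varepsilon^{-1}\ln M\le K^{10d}$. So a gap of at most $g\ge K^{11d}$ becomes at most $3\varepsilon g+K^{10d}\le4\varepsilon g\le\sqrt\varepsilon\,g$.

Begin with Start, so that $g=4M\ln M\le K^{N+4}$, and write $u=\ln g$. While $u\ge11d_0\ln K$, append the new stage with $d=\lfloor u/(11\ln K)\rfloor\le N$. This lowers $u$ by $d^2/(2c_0^2N)$, and so raises $1/u$ by $\Omega(1/(N\ln^2K))$. The loop therefore ends after $O(\sqrt N\ln K)$ stages, each of at most $2N$ actions.

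Now $g<K^{11d_0}$. Proposition 3.3 reduces the gap to $WK$ with $O(N^{3/2}\ln K)$ further actions. □

For $N=2$ the lower bound matches the upper bound of Corollary 4.4, giving $B_{\rm lin}=(1+o(1))\log_2K$.

## 5.2 Fixed budgets

If $B$ is fixed while $K$ grows, Proposition 5.2 shows that the $K^N$ term cannot be removed. A few extra actions still reduce the term that grows with $T$.

**Theorem 5.4.** *There are constants $c_1,c_2>0$ with the following property. Let $m\ge2$, $N\ge c_2m^2/\ln m$ and $B=N+m$. For all $K\ge2N^2$ and all $T$, the minimax regret $\mathscr R^\star$ of the multitasking bandit problem satisfies*
$$c\min\Big\{T,\ K^N+\sqrt{TK^{N-c_2m^2/\ln m}}\Big\}\le\mathscr R^\star\le C\Big(K^N\ln K+\sqrt{TK^{N-c_1m^2/\ln m}}\Big),$$
*where $c,C>0$ depend only on $N$ and $m$.*

*Proof outline.* Suppose two sets differ in at most $n$ actions. Playing one of them together with $m$ actions of the other compares them with relative bias $e^{-\Omega(m^2/n)}$, and earns a relative surplus of at least $m/n$. For $n$ up to order $m^2/\ln m$ the surplus pays for the comparison. What remains is a bandit problem over $K^{N-n}$ clusters.

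For the lower bound we take a code of $N$-sets with distance of order $m^2/\ln m$. We improve one codeword in a way that is invisible to anyone playing another codeword and $m$ extra actions. The full proof is in Appendix A. □

# Chapter 6: Discussion and Future Work

## 6.1 Conclusions

The budget needed to compete with the exact optimum need not grow with the horizon. For general jobs it is set by the cost of searching over small subsets, and Theorem 4.3 prices every level of regret down to nearly linear in $K$. Maximum-of-rewards jobs are cheaper because inclusion–exclusion applies to them.

## 6.2 Future work

Three gaps remain.

- With exact function values, the leading constant of $B_{\rm lin}/(N^2\ln K)$ for large $N$ is known only to lie between $1/4$ and $1/2$.
- For multitasking bandits, $B_{\rm lin}$ lies between orders $N\ln K$ and $N^{3/2}\ln K$. The algorithms of Chapter 5 also enumerate all $N$-sets.
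- The constants $c_1$ and $c_2$ in Theorem 5.4 are far apart.

# Appendix A: Full Proof of Theorem 5.4

## A.1 The upper bound

Let $n=\max\{m,\lfloor m^2/(3c_0^2\ln m)\rfloor\}$, which is at most $N$ if $c_2$ is large. Lemma 5.1 applies with $d=m$ and $\varepsilon=m/(4n)$, and supplies $\varphi$.

Group the $N$-sets into *clusters* according to their $N-n$ smallest actions, which form the *core*. There are $M_1\le K^{N-n}$ clusters. Put $\eta=1/(2(2\max|\varphi|+1)^2)$ and
$$\Psi(\pi)=-\frac1\eta\sum_S\ln\pi(S)-2\sqrt T\sum_{\text{clusters }\mathscr C}\sqrt{\pi(\mathscr C)},$$
with Bregman divergence $D_\Psi$. Start from the distribution $\pi_1$ that minimizes $\Psi$. At each round, with current distribution $\pi$ and rewards $r$:

1. Draw $V\sim\pi$, and draw $U$ from $\pi$ conditioned on the cluster $\mathscr C_V$ of $V$.
2. Draw a uniform $m$-subset $J$ of the non-core actions of $U$, and play $V\cup J$.
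3. Put $z^\pm=(1-r(V))\big(\varphi(X(J))\pm r(J)/4\big)$ and
$$\hat r(S)=\frac{\mathbb 1\{S=U\}z^+-\mathbb 1\{S=V\}z^-}{\pi(S)}-\frac{\mathbb 1\{S\in\mathscr C_V\}(1-r(V))}{\pi(\mathscr C_V)}.$$
4. Move to the distribution $\pi'$ maximizing $\langle\hat r,\pi'\rangle-D_\Psi(\pi',\pi)$.

*Bias.* If $r(U\mid V)=1$ then $\mathbb Er(J)\ge m/n$, and otherwise $z^\pm=0$. So, given $U$ and $V$, we have $\mathbb Ez^-\le r(U\mid V)\le\mathbb Ez^+$. The pair $(U,V)$ is exchangeable. Hence for $S$ in cluster $\mathscr C$,
$$\mathbb E\hat r(S)\ge\mathbb E_{V\sim\pi(\cdot\mid\mathscr C)}\big[r(S\mid V)-r(V\mid S)-1+r(V)\big]=r(S)-1.$$
With $\sigma=r(J\mid V)\in\{0,1\}$, we also have $\langle\pi,\hat r\rangle=r(V)-1+\sigma/2$.

*Stability.* Optimality of $\pi'$ gives, for any positive distribution $u$,
$$\langle\hat r,u-\pi\rangle\le D_\Psi(u,\pi)-D_\Psi(u,\pi')+\big[\langle\hat r,\pi'-\pi\rangle-D_\Psi(\pi',\pi)\big].$$
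To bound the bracket, pair each term of $\hat r$ with the corresponding term of $\Psi$. Use the scalar inequalities
$$a(x'-x)-\tfrac1\eta\big(\tfrac{x'}x-1-\ln\tfrac{x'}x\big)\le\eta a^2x^2\qquad(\eta ax\le\tfrac12),$$
$$b(x-x')-\sqrt{T/x}\,(\sqrt{x'}-\sqrt x)^2\le b^2x^{3/2}/\sqrt T\qquad(b\ge0).$$
The first contributes at most $\eta(|z^+|+|z^-|)^2\le\sigma/2$. The second contributes at most $(T\pi(\mathscr C_V))^{-1/2}$, whose mean is at most $\sqrt{M_1/T}$.

*Summation.* The algorithm earns $r(V)+\sigma$, which absorbs both terms $\sigma/2$. Let $u$ be the point mass on $S^\star$ mixed with weight $1/T$ of the uniform distribution. Then
$$D_\Psi(u,\pi_1)\le\Psi(u)-\Psi(\pi_1)\le\eta^{-1}M\ln T+2\sqrt{TM_1}.$$
So the regret is at most $1+\eta^{-1}M\ln T+3\sqrt{TM_1}$. The bound follows from $K^N\ln T\le2NK^N\ln K+2\sqrt T$. □

## A.2 An interpolation lemma

**Lemma A.1.** *Let $m\ge145$, $\Delta=\lceil700m^2/\ln m\rceil$ and $N\ge\Delta$. There are finitely many $c_i\in\mathbb C$, $p_i\in(0,1)$ and $v_i\in\mathbb C$ with $|v_i|\le1$, such that $\sum_i|c_i|(1-p_i)\le1/(4m)$ and, for integers $k,b$,*
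$$\sum_ic_ip_i^b\big(p_i+(1-p_i)v_i\big)^k=\begin{cases}1&k=0,\ 0\le b\le m,\\0&\Delta\le k\le N,\ -N\le b\le m.\end{cases}$$

*Proof. Step 1: duality.* Call $(w,p)$ *admissible* if $0<p<1$ and $|w-p|\le1-p$. Consider the vectors $(w^kp^b)$ for admissible pairs, indexed by the $(k,b)$ in the statement. They span the whole space, because distinct monomials are linearly independent. So the infimum of $\sum|c_i|(1-p_i)$ over representations of a vector is a finite seminorm.

By Hahn–Banach, it suffices to prove $|F(0,1)|\le3m^{-3/2}<1/(4m)$ for every linear combination $F(w,p)$ of these monomials that satisfies $|F|\le1-p$ on admissible pairs.

*Step 2: extrapolation in $p$.* Fix $|w|<1$ and let $\rho=|1-w|/\sqrt{1-|w|^2}$. The pair $(w,p)$ is admissible exactly when $0<p\le1/(1+\rho^2)$. Since $F(w,\cdot)$ is bounded near zero, it has no negative powers. It is thus a polynomial of degree at most $m$.

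Let $T_m$ be the Chebyshev polynomial and put $\phi(q)=(1-T_m(1-2q))/(2m^2q)$. This has degree $m-1$, with $\phi(0)=1$ and $0\le q\phi(q)\le m^{-2}$ on $[0,1]$. So $m^2F(w,p)\phi(1-p)$ has degree at most $2m$ in $p$, and modulus at most 1 on $[0,1/(1+\rho^2)]$. Chebyshev's growth bound, applied at $p=1$, shows that $H(w):=m^2F(w,1)$ satisfies
$$|H(w)|\le T_{2m}(1+2\rho^2)\le\exp\Big(\frac{4m|1-w|}{\sqrt{1-|w|^2}}\Big).\tag{A.1}$$
Letting $w\to1$ along the reals also gives $|H(1)|\le1$.

*Step 3: the maximum principle.* The polynomial $H(w)-H(0)$ is divisible by $w^\Delta$. Put
$$\omega(w)=(m|1-w|/\Delta)^{2/3},\qquad\Omega=\{w:|w|<e^{-\omega(w)}\}.$$
On $\partial\Omega$ we have $\omega\le1$ and $1-|w|^2\ge16\omega/25$, so $|H|\le e^{5\Delta\omega}$ there. The function
$$\Xi(w)=\frac{H(w)-H(0)}{w^\Delta}\exp\Big(-12\Delta\big(m(1-w)/\Delta\big)^{2/3}\Big)$$
is holomorphic in the unit disc and continuous on its closure. Since $\operatorname{Re}(1-w)^{2/3}\ge|1-w|^{2/3}/2$, we get $|\Xi|\le1+|H(0)|$ on $\partial\Omega$, and hence in $\Omega$.

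Take $y=24^3m^2/\Delta^2$ and $w_0=e^{-y}$. Then $\omega(w_0)\le y/24$, so $w_0\in\Omega$ and
$$|H(w_0)-H(0)|\le(1+|H(0)|)\,e^{-\Delta y/2}\le(1+|H(0)|)/2.$$
At $w_0$ we have $\rho^2=\tanh(y/2)\le y/2$. So (A.1) gives $|H(w_0)|\le e^{333m^2/\Delta}\le\sqrt m$. Hence $|H(0)|\le1+2\sqrt m\le3\sqrt m$, as required. □

## A.3 The lower bound

Proposition 5.2 supplies the $K^N$ term. A larger budget only helps the algorithm, so we may assume $m\ge145$. Let $s=N-\Delta-m+1$, which is positive if $c_2$ is large. We prove a lower bound of order $\min\{T,\sqrt{TK^s}\}$. Constants below depend only on $N$ and $m$.

Describe a round by the set $Z$ of actions with reward zero. For a signed measure $\lambda$ on such sets, write $\lambda[A]=\lambda\{Z:A\subseteq Z\}$ for the mass on which $A$ fails. Throughout, $|A|\le B$.

**Candidates.** Choose a prime $Q\in[N,2N]$, and let $\kappa\ge1$ be maximal with $NQ^\kappa\le K$. Give surplus actions reward zero and discard them, so that $\mathscr A=[N]\times\mathbb F_Q^\kappa$.

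A *candidate* is the graph over $[N]$ of a polynomial of degree less than $s$ with coefficients in $\mathbb F_Q^\kappa$. There are $M'=Q^{\kappa s}\ge\max\{2,(K/(NQ))^s\}$ candidates. Any two differ in at least $\Delta+m$ actions, so $A$ contains at most one.

**Noise.** Let $h=B+2$. Draw a uniform linear map $\chi:\mathbb F_Q^\kappa\to\mathbb F_Q^h$, acting on second coordinates, and a uniform subset $Z_0\subseteq[N]\times\mathbb F_Q^h$. If $Z_0$ contains the graph of a polynomial of degree less than $s$, put $Z=\mathscr A$. Otherwise put $Z=\chi^{-1}(Z_0)$, which contains no candidate. Call this law $P$.

We claim that, with $\alpha=2^{-NQ^h-1}$,
$$P(Z=\mathscr A)\ge\alpha,\qquad P(Z\cap A=Y,\ Z\ne\mathscr A)\ge\alpha\quad\text{for all candidate-free }Y\subseteq A.\tag{A.2}$$
The first bound is clear. For the second, note that two given actions collide under $\chi$ with probability at most $Q^{-h}$. A non-candidate with one action in each row violates some linear check of the code, so it maps to a low-degree graph with probability at most $Q^{-h}$. With probability at least $1/2$, neither happens inside $A$. In that case $Z_0=\chi(Y)$ gives the required event.

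**Signal.** Let $\mu_p$ put each action in $Z$ independently with probability $p$. Using Lemma A.1, define for each candidate $U$
$$\nu=\sum_i|c_i|p_i^{-N}\mu_{p_i},\qquad\psi_U(Z)=-\sum_i\operatorname{Re}\big(c_iv_i^{|U\setminus Z|}\big)\,p_i^{-N}\mu_{p_i}(Z).$$
Then $|\psi_U|\le\nu$, and the total mass $\|\nu\|$ is a constant. By independence,
$$\psi_U[A]=-\operatorname{Re}\sum_ic_ip_i^{|A|-N}\big(p_i+(1-p_i)v_i\big)^{|U\setminus A|}=\begin{cases}-1&U\subseteq A,\\0&|U\setminus A|\ge\Delta.\end{cases}\tag{A.3}$$
In particular, $\psi_U$ has total mass zero. If $|A|\ge N$, then also
$$\nu[U]-\nu[A]\le m\sum_i|c_i|(1-p_i)\le1/4.$$
For $\delta$ below a small constant, define the laws
$$P_0=(1-\delta\|\nu\|)P+\delta\nu,\qquad P_U=P_0+\delta\psi_U.$$
Both dominate $P/2$. In environment $U$, rounds are drawn independently from $P_U$.

**Regret.** Playing $A$ in environment $U$ costs $P_U[A]-P_U[U]$ relative to $U$. If $A$ contains a candidate $V$, then $P[A]=P[U]$, and the cost is at least $\delta(\mathbb 1\{V\ne U\}-1/4)$. If it contains none, (A.2) shows that the cost is at least $\alpha/2-\delta\|\nu\|\ge\delta$. So if $n_U$ counts the rounds whose schedule contains $U$, the regret is at least
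$$\delta\,(3T/4-\mathbb E_Un_U).\tag{A.4}$$

**Information.** By (A.3) and inclusion–exclusion, $Z\cap A$ has the same law under $P_0$ and $P_U$ unless $|U\setminus A|<\Delta$. At most $2^B$ candidates satisfy this condition, because each is determined by $U\cap A$. For such a $U$, the set $A$ contains no other candidate.

If $U\subseteq Y\subsetneq A$, inclusion–exclusion also gives $\psi_U\{Z\cap A=Y\}=0$. So the two laws differ only at outcomes $Y$ that are candidate-free or equal to $A$. By (A.2), each of these has probability at least $\alpha/2$ under $P_U$. Bounding relative entropy by $\chi^2$ divergence shows that the divergence of one observation is $O(\delta^2)$.

By the chain rule, the laws of the whole interaction satisfy $\sum_U\mathrm{KL}(\mathbb P_0\|\mathbb P_U)\le C'\delta^2T$ for a constant $C'$. Since $\sum_Un_U\le T$, Pinsker's inequality gives
$$\frac1{M'}\sum_U\mathbb E_Un_U\le\frac T2+T\sqrt{\frac{C'\delta^2T}{2M'}}.$$
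Take $\delta=c'\min\{1,\sqrt{M'/T}\}$, with $c'$ small enough that the right side is at most $5T/8$. By (A.4), some environment gives regret at least $\delta T/8$, and hence so does some fixed reward sequence. □
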